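# What a Pooled Assay Can Promise to Every Patient: The Price of Fairness in Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling designs are usually scored by population averages. We ask how many tests a fixed non-adaptive design needs if *every* patient, when infected, must be detected with probability at least $\beta$. We assume independent infections, prevalence $p\to0$, and false positive rates at most $p^{1-o(1)}$, and we answer the question at both ends of the range of $\beta$.

First, let the entropy of the infections exceed the total capacity of the $m$ tests by a factor $\rho$, where $1\ll\rho\ll\ln(1/p)\ll m$. The best sensitivity that can be promised to everyone is then $e^{-(1+o(1))\rho}$. This holds for perfect tests and for tests with two-sided noise.

Second, for perfect tests, tolerating a small miss rate $\eta$ on average saves a fraction $\eta$ of the tests. We show that tolerating it for each patient saves only a fraction between $\Omega(\eta/\ln\frac1\eta)$ and $O(\eta\ln\ln\frac1\eta/\ln\frac1\eta)$.

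The impossibility results cover all designs and all decoders. The constructions assume no limit on pool size or sample splitting.

## 1 Introduction

Pooling is used when tests are in short supply. A shortage raises a question that averages cannot answer: whose infection will be missed? A laboratory can test part of the population well and ignore the rest, or it can try to spread the risk evenly. We show that the second option is more expensive, and by how much.

**Fairness of pooling designs.** Abraham et al. [1] choose pools to maximize the mutual information between infections and test results. In simulations with eight patients, they found that some designs give much more uneven individual precision–recall curves than others. They also list unequal treatment among the ethical risks of pooling. Their observation leaves open whether a better design can remove the unevenness at no cost.

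Existing research concerns the recovery of all infections [4, 5] or of a given fraction of them; see the survey [2]. With perfect tests and low prevalence, finding a fraction $\beta$ of the cases takes about $\beta np\log_2(1/p)$ tests [2, 13]. This is achieved by leaving a fraction $1-\beta$ of the patients untested. The standard random designs treat patients alike, but they find almost nobody below the full budget $np\log_2(1/p)$ [6, 14]. Those results concern particular random ensembles. In coding theory, double transitivity forces a similar sharp threshold [8]. We assume neither randomness nor symmetry, and we know of no earlier bound that separates individual from average sensitivity over all pooling designs.

**Scarce tests.** When target sensitivities are small, a patient with prior $p_i$ and target $\beta_i$ costs asymptotically
$$\frac{p_i}{C}\cdot\frac{\ln p_i}{\ln\beta_i}$$
tests, where $C$ is the capacity of one test in nats. These costs add up. Theorem 1 proves both directions when $1\ll\ln(1/\beta_i)\ll\ln(1/p_i)$, each of these logarithms is comparable across patients, and the population is large.

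**High sensitivity.** For perfect tests, the saving from a small individual miss rate $\eta$ is $o(\eta)$. Theorems 2 and 3 determine it up to a factor $O(\ln\ln(1/\eta))$.

## 2 Preliminaries

Proofs are in the appendix. Logarithms are natural unless marked otherwise, $H$ is entropy, $I$ is mutual information, and $h$ is the binary entropy function.

**Notations and Reminders.** Patient $i\in[n]$ is infected with probability $p_i$, independently of the others, and $S$ is the infected set. A *design* is a fixed list of $m$ pools $a\subseteq[n]$. A pool that meets $S$ reads positive with probability $\mathrm{tpr}$. Any other pool reads negative with probability $\mathrm{tnr}$. Readings are independent given $S$, and $T$ is the vector of readings. We call this channel $W$ and assume that its capacity $C$ is positive. Tests are *perfect* if $\mathrm{tpr}=\mathrm{tnr}=1$. They have *two-sided noise* if $0<\mathrm{tpr},\mathrm{tnr}<1$.

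A *scheme* is a design together with a decoder, possibly randomized, that maps $T$ to a reported set $\hat S$. Put
$$\mathrm{sens}_i=\Pr[i\in\hat S\mid i\in S],\qquad \mathrm{fpr}_i=\Pr[i\in\hat S\mid i\notin S].$$
We consider sequences of instances with $W$ fixed and $\max_i p_i\to0$. A sequence of schemes is *admissible* if $\mathrm{fpr}_i\le p_i^{1-o(1)}$ uniformly in $i$. This is a weak requirement, since false reports may far outnumber true ones.

Let $\lambda_i=-\ln(1-p_i)$. The *load* of a set $A$ is $\lambda(A)=\sum_{i\in A}\lambda_i$. A random set of *rate* $t$ contains each $i$ independently with probability $1-e^{-t\lambda_i}$. Thus $S$ has rate 1, and rates add under independent unions.

**Simulating patients.** A decoder can add a known set of fictitious infections by redrawing the readings of the pools that the set meets. Hence patients can be removed from a scheme without changing the guarantees of the others.

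**The average benchmark.** Independence of the patients gives
$$I(S;\hat S)\ \ge\ \sum_i I(\mathbf 1_{i\in S};\mathbf 1_{i\in\hat S})\ \ge\ \sum_i p_i\Big(\mathrm{sens}_i\ln\frac1{\Pr[i\in\hat S]}-\ln2\Big).\tag{1}$$
Since $I(S;\hat S)\le mC$, this is the usual lower bound, which is linear in the sensitivities.

**Fairness after assignment.** Our guarantees are conditional on the design. A lottery that decides who goes untested equalizes chances beforehand, but its losers are known before any test is run. We ask what can still be promised once every patient knows their pools.

## 3 Fairness When Tests Are Scarce

Give patient $i$ a target sensitivity $\beta_i$, and write
$$L_i=\ln\frac1{p_i},\qquad x_i=\ln\frac1{\beta_i},\qquad \Phi=\sum_i\frac{p_iL_i}{x_i}.$$

**Theorem 1.** *Let the tests be perfect or have two-sided noise. Suppose that $\max x_i/\min x_i$ and $\max L_i/\min L_i$ stay bounded, that $\min x_i\to\infty$, and that $\max x_i=o(\min L_i)$.*

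*(a) Every admissible sequence of schemes with $\mathrm{sens}_i\ge\beta_i$ for all $i$ has $mC\ge(1-o(1))\Phi$.*

*(b) If also $\sum_ip_i/x_i\to\infty$, there are schemes with $mC\le(1+o(1))\Phi$ such that $\mathrm{sens}_i\ge\beta_i$ and $\mathrm{fpr}_i=o(p_i\beta_i)$ for all $i$.*

For a common prevalence $p$, let $\rho=nh(p)/(mC)$. Taking $x_i=(1\pm\varepsilon)\rho$ in Theorem 1 gives the following.

**Corollary.** *For these tests, if $1\ll\rho\ll\ln(1/p)\ll m$, the best value of $\min_i\mathrm{sens}_i$ over admissible schemes is $e^{-(1+o(1))\rho}$.*

By comparison, the best *average* sensitivity with perfect tests is $(1+o(1))/\rho$.

**Encoding.** The construction is elementary. Divide the patients into disjoint blocks of load about $x_i$, and give each block enough tests to identify a lone infection, as in singleton decoders [9]. The content of the theorem is that no pattern of overlaps improves the exponent.

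**Why overlaps do not help.** An event of probability $e^{-x}$ can keep a set of load at most about $x$ nearly free of infection. We call such a set a *hole*. The proof covers the design with a known background of infections, adds a few unknown *probes*, and removes the background inside their holes. Almost all probes can then be identified, although few pools carry any information about them. Comparing these two facts gives the sharp constant.

## 4 Fairness at High Sensitivity

In this section the tests are perfect and all priors equal $p$. The constants $c_1,c_2,\eta_0>0$ are absolute, and $\eta\in(0,\eta_0)$ is fixed while $p\to0$.

**Theorem 2.** *Every admissible sequence of schemes with $\mathrm{sens}_i\ge1-\eta$ for all $i$ eventually satisfies*
$$m\ \ge\ \Big(1-c_1\frac{\eta\ln\ln(1/\eta)}{\ln(1/\eta)}\Big)\,np\log_2\frac1p .$$

The reason is that an efficient fair design pays almost in full for the patients it misses. Missed patients who share few pools with each other leave traces that can be separated cheaply. Missed patients who share many pools lie in a region that would be decodable after a small change to the infected set. In both cases the readings already contain almost all of the information about them.

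The logarithm in the denominator is the right order.

**Theorem 3.** *If $np\to\infty$, there are schemes that eventually have $\mathrm{sens}_i\ge1-\eta$ and $\mathrm{fpr}_i=o(p)$ for all $i$, and*
$$m\ \le\ \Big(1-c_2\frac{\eta}{\ln(1/\eta)}\Big)\,np\log_2\frac1p .$$

**Encoding.** Divide the patients into cells of load about $\eta/2$. Give each patient a word, and encode each position of the word separately, as in coded compressed sensing [3]. If a cell contains two infections, the decoder learns two letters in each position but not which belongs to whom. It misses both patients and saves one bit per position. An alphabet of size $\eta^{-O(1)}$ is large enough for the other cells to use that saved bit.

## 5 Conclusion & Future Work

In the low-prevalence limit, individual guarantees follow different laws from average ones at both ends of the sensitivity range. We have not determined the cost at intermediate values such as $\beta=1/2$, or closed the $\ln\ln(1/\eta)$ gap. Theorem 1 does not cover one-sided noise, and Theorem 2 does not cover noise at all.

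## 6 Broader Impact

The results quantify a conflict between finding the most cases and serving everyone. They do not say how it should be resolved. They are asymptotic, and their constants do not support numerical recommendations at prevalences such as $10^{-3}$. The lower bounds remain valid under limits on pool size and splitting, but the constructions may violate those limits.

## Appendix A: Proofs

Auxiliary notation is local to each subsection. "Divergence" means Kullback–Leibler divergence.

### A.1 Two Coupling Lemmas

The first lemma is a form of reverse hypercontractivity [11]. The second is a form of Marton's coupling [10]. We prove the versions that we need.

**Lemma 1.** *Let $(Y_a,Y'_a)_{a\le m}$ be independent pairs of bits, each taking each of its four values with probability at least $\gamma$. For all $A,A'\subseteq\{0,1\}^m$,*
$$\Pr[Y\in A,\ Y'\in A']\ge(\Pr[Y\in A]\Pr[Y'\in A'])^{4/\gamma}.$$

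*Proof.* Couple the laws of $Y$ given $Y\in A$ and of $Y'$ given $Y'\in A'$, one coordinate at a time. Suppose the next two conditional marginals are at total variation distances $\delta,\delta'$ from the original marginals. Draw an original pair, and correct each bit by an optimal coupling. The resulting pair has divergence at most $4(\delta+\delta')^2/\gamma$ from the original pair, by the $\chi^2$ bound. By Pinsker's inequality this is at most $4/\gamma$ times the sum of the two marginal divergences.

The chain rule now bounds the divergence of the whole coupling by $-(4/\gamma)\ln(\Pr[Y\in A]\Pr[Y'\in A'])$. The coupling is supported on $A\times A'$, so its divergence is at least $-\ln\Pr[Y\in A,Y'\in A']$. ∎

**Lemma 2.** *Let $\mu$ be the law of a Bernoulli$(q)$ set. Suppose that the law of a random set $X$ given $Z$ has expected divergence at most $D$ from $\mu$. Then there is $\tilde X\sim\mu$, independent of $Z$, with $\tilde X\subseteq X\cup X'$ for a fresh independent $X'\sim\mu$. Moreover, for any nonnegative random weights $v_j$ on the original probability space,*
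$$\mathbb E\sum_{j\in X\setminus\tilde X}v_j\le\Big(2D\ \mathbb E\sum_{j\in X}v_j^2\Big)^{1/2}.$$

*Proof.* Let $r_j=\Pr[j\in X\mid Z,X\cap[j-1]]$. Using fresh coins, delete $j\in X$ with probability $(1-q/r_j)_+$, and add $j\notin X$ with probability $(q-r_j)_+/(1-r_j)$. The latter is at most $q$, so the additions can be selected from $X'$.

Given $Z$ and the past, $j$ belongs to $\tilde X$ with probability exactly $q$. For $r\ge q$, the binary divergence of $r$ from $q$ is at least $(r-q)^2/(2r)$. Hence $\mathbb E\sum_{j\in X}(1-q/r_j)_+^2\le2D$. Apply Cauchy–Schwarz. ∎

### A.2 Theorem 1(a)

Order the patients so that $x_1\le x_2\le\cdots$. Put $x=x_1$, $L=\min L_i$ and $k=\sum\lambda_i$, so that $\Phi\asymp kL/x$. Fix a small $\varepsilon>0$ and set
$$s=\varepsilon^6,\qquad z=\varepsilon^2x,\qquad\theta=1/(\varepsilon z).$$
Limits are taken with $\varepsilon$ fixed. Constants in $O(\cdot)$ do not depend on $\varepsilon$ unless marked.

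**Step 1: a favorable environment for each patient.** Write $S=X\cup U\cup V$, with independent parts of rates $1-\varepsilon$, $s/x$ and $\varepsilon-s/x$. Let $E_j$ be the event that $j$ is reported when the infected set is $S\cup\{j\}$. Then $\Pr[E_j]\ge e^{-x_j}$. Let $X_j$ have the law of $X$ given $E_j$. Its density relative to the law of $X$ is at most $e^{x_j}$.

Put $g_j(X,U)=\Pr[E_j\mid X,U]$ and $b=\varepsilon e^{-x_j}/2$. We claim that, with $U$ independent of $X_j$,
$$\Pr[g_j(X_j,U)\ge2b]\ge1-O(\varepsilon).\tag{2}$$

Represent $U\cup V$ as the union of $r=\lfloor\varepsilon x/s\rfloor$ independent copies of $U$ and a remainder. Conditioning on $E_j$ creates divergence at most $x_j$. Divergence from a product law is superadditive, and the copies are exchangeable. So the expected divergence of $U$ given $(X,E_j)$ from its prior is at most $x_j/r=O(\varepsilon^5)$. Also $\Pr[g_j(X,U)<2b\mid E_j]\le\varepsilon$. Pinsker's inequality gives (2).

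**Step 2: a reliable flag.** Let $\varphi_j(t)$ be the probability that $j$ is reported after a fresh $V$ is simulated on top of the readings $t$.

For two-sided noise, write $W$ as a channel $W'$ followed by a bit flip of probability $\varepsilon$. The capacity $C'$ of $W'$ tends to $C$ as $\varepsilon\to0$. Given the infected set, the paired readings $(T',T)$ satisfy Lemma 1 with some $\gamma=\gamma(\varepsilon)>0$. For perfect tests take $W'=W$ and $\gamma=1$. Say that $T'$ *flags* $j$ if
$$\mathbb E[\varphi_j(T)\mid T']\ge b(\varepsilon b)^{4/\gamma}.$$

Suppose the infected set is $X_j\cup U\cup\{j\}$ and $g_j(X_j,U)\ge2b$. With perfect tests, $j$ is flagged. With noise, $\Pr[\varphi_j(T)\ge b]\ge b$, and Lemma 1 shows that the non-flagging values of $T'$ have probability less than $\varepsilon$.

Now suppose the infected set is $X_j\cup U$. Then $\mathbb E\varphi_j(T)\le e^{x_j}\Pr[j\in\hat S]$. By Markov's inequality and $x=o(L)$, the probability of flagging $j$ is at most $p_j^{1-o(1)}$.

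**Step 3: holes.** Generate all the $X_j$ from the same independent uniform variables $\omega=(\omega_i)$. Namely, put $i$ in $X_j$ if $\omega_i\le r_{ji}$, where $r_{ji}$ is its inclusion probability given $X_j\cap[i-1]$. Define the background and the holes by
$$B=\{i:\omega_i\le\theta\lambda_i\},\qquad Q_j=\{i:r_{ji}<\theta\lambda_i\}.$$
Then $B\setminus Q_j\subseteq X_j$. The holes are *predictable*: whether $i\in Q_j$ depends only on $\omega_1,\dots,\omega_{i-1}$.

Let $q_i=1-e^{-(1-\varepsilon)\lambda_i}$ and
$$c_i=r_{ji}^{\varepsilon}q_i^{1-\varepsilon}+(1-r_{ji})^\varepsilon(1-q_i)^{1-\varepsilon}\le1.$$
The running likelihood ratio of the law of $X$ to that of $X_j$, raised to the power $1-\varepsilon$ and divided by $\prod c_i$, is a martingale of mean one. The density bound therefore gives $\mathbb E\prod_ic_i^{-1}\le e^{x_j}$. Since $\theta\to0$, each $i\in Q_j$ eventually satisfies
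$$c_i\le\theta^\varepsilon\lambda_i+e^{-(1-\varepsilon)^2\lambda_i}\le e^{-(1-2\varepsilon)\lambda_i}.$$
By Markov's inequality, $\lambda(Q_j)\le(1+3\varepsilon)x_j$ with probability $1-o(1)$.

Truncate each $Q_j$ to its longest initial segment obeying this bound. The holes remain predictable, and $B\setminus Q_j\subseteq X_j$ holds with probability $1-o(1)$.

**Step 4: probes.** Write $U=P\cup U'$ with independent parts, where the probe set $P$ contains $i$ with probability $\pi_i=1-e^{-s\lambda_i/x_i}$. Put
$$Q=\bigcup_{j\in P}Q_j,\qquad B^*=B\setminus Q.$$
Let $Y$ be the readings of $P\cup B^*$ through $W'$.

An observer who knows $(\omega,U',B^*,Y)$ can simulate the readings of $X_j\cup U$ for each $j$ with $B^*\subseteq X_j$. Let $\hat P$ consist of those $j$ that are then flagged. Steps 1–3 give
$$\Pr[j\in\hat P\mid j\in P]\ge1-O(\varepsilon),\qquad\Pr[j\in\hat P]\le p_j^{1-o(1)}.$$
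By (1),
$$I(P;\hat P)\ge(1-O(\varepsilon))s\Phi.\tag{3}$$

**Step 5: few pools matter.** Let $d_i=\sum_j\pi_j\mathbf 1_{i\in Q_j}$ and $K=\{i:d_i>s/\varepsilon\}$. Since $\sum_i\lambda_id_i\le2sk$, we have $\lambda(K)\le2\varepsilon k$. For a pool $a$, write $a^\circ=a\setminus K$. Say that $j$ *covers* $a$ if $\lambda(a^\circ\setminus Q_j)\le2z$.

Draw an independent set of *anchors* of rate $1/z$. Let $j(a)$ be the first anchor that covers $a$, if there is one. Put $Z_j=\{i\in Q_j:i\ge j\}$. Call $a$ *active* if $j(a)$ exists and $P$ meets $Z_{j(a)}$. Because the $x_i$ are nondecreasing,
$$\Pr[a\text{ is active}]\le(1+3\varepsilon)s.\tag{4}$$

Call $a$ *bad* if it is inactive, misses $B^*$, and has a probe in $a^\circ$. We claim that
$$\Pr[a\text{ is bad}]=O(\varepsilon^2s).\tag{5}$$

Put $y=\lambda(a^\circ)$ and $y_j=\lambda(a^\circ\cap Q_j)$. Then $y_j=O(x)$ and $\sum_j\pi_jy_j\le sy/\varepsilon$. If $y\le4z$, the chance of a probe in $a^\circ$ is at most $4\varepsilon^2s$. If $y>4z$, a bad pool falls into one of the following cases. All estimates except the first are conditional on $\omega$.

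1. *The pool misses $B^*$, and $\lambda(a\setminus Q)>z$.* Given $P$, the set $Q$ is predictable. So $\prod_{i\in a\setminus Q}\mathbf 1_{i\notin B}/(1-\theta\lambda_i)$ has mean one. This case has probability at most $e^{-\theta z}=e^{-1/\varepsilon}$.

2. *No probe covers $a$, and $\lambda(a\setminus Q)\le z$.* Then $\sum_{j\in P}y_j\ge y-z$, while each term is at most $\min(y-2z,O(x))$. Hence $\sum_{j\ne j'\in P}y_jy_{j'}=\Omega(\varepsilon^2y^2)$. This sum has mean at most $(sy/\varepsilon)^2$, so the probability is $O(s^2/\varepsilon^4)$.

3. *A probe $j$ covers $a$, and no covering anchor has index at most $j$.* Let $\ell_j$ be the load of the covering patients up to and including $j$. The probability is at most $(s/x)\sum_{j\text{ covering}}\lambda_je^{-\ell_j/z}\le sz/x$.

4. *The anchor $j(a)$ exists, and a probe lies in $a^\circ\setminus Q_{j(a)}$.* The probability is at most $2sz/x$.

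5. *A probe $j\ge j(a)$ covers $a$, and $a^\circ$ contains a probe $i<j(a)$.* These probes are distinct, and $y=O(x)$. Every covering patient has $y_j\ge y/2$, so $\sum_{j\text{ covering}}\pi_j\le2s/\varepsilon$. The probability is $O(s^2/\varepsilon)$.

This proves (5).

**Step 6: counting information.** Condition on $\omega$, $U'$ and the anchors, all of which are independent of $P$. Reveal $P\cap K$, the subset $B^*$ of $B$, the anchors $j$ with $P\cap Z_j\ne\emptyset$, and the set of bad pools. Their total entropy is at most
$$O(\varepsilon s\Phi)+O_\varepsilon(k/x)+m\,h(O(\varepsilon^2s))=O(\varepsilon s(\Phi+m)).$$
We now know which pools are active, and whether each inactive pool meets $P\cup B^*$. By (4), the readings $Y$ supply at most $(1+3\varepsilon)smC'$ further information. Comparing with (3) gives
$$(1-O(\varepsilon))\Phi\le(C'+O(\varepsilon))m.$$
Let $\varepsilon\to0$. ∎

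### A.3 Theorem 1(b)

Fix $\varepsilon>0$. Divide the patients into boundedly many classes, within which $x_i$ and $L_i$ each vary by a factor of at most $1+\varepsilon$. In one class put $x=\min x_i$ and $L=\max L_i$. Cut the class into blocks of load at most $x-1$, all but one of load at least $x-2$.

Give each block $\lceil(1+2\varepsilon)L/C\rceil$ pools of its own. Draw the memberships $d_{ai}$ independently from the capacity-achieving input law, whose output law is $\bar W$. Report $i$ if
$$\sum_a\ln\frac{W(T_a\mid d_{ai})}{\bar W(T_a)}\ge(1+\varepsilon)L,$$
where the sum is over the pools of its block.

Average over the design. A lone infection is reported with probability $1-o(1)$, by the law of large numbers. For a healthy patient the exponential of the score has mean one, so a report has probability at most $e^{-(1+\varepsilon)L}$.

Say that a realized design *serves* $i$ if it detects $i$ as a lone infection with probability at least $1/2$, and $\mathrm{fpr}_i\le e^{-(1+\varepsilon/2)L}$. In that case $\mathrm{sens}_i\ge e^{-(x-1)}/2\ge\beta_i$ and $\mathrm{fpr}_i=o(p_i\beta_i)$. By Markov's inequality, some design serves all but an $o(1)$ fraction of the load.

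Put the unserved patients into additional blocks in the same way, and take their verdicts from those blocks. Use threshold $5L$ and a sufficiently large constant multiple of $L$ pools per block. By Hoeffding's and Markov's inequalities, a patient is now unserved with probability $O(e^{-3L})$. A block has at most $xe^L$ patients, so some choice serves them all.

The total is $(1+O(\varepsilon))\Phi/C+o(\Phi)$ tests. Let $\varepsilon\to0$ slowly. ∎

### A.4 Theorem 2

Put
$$k=np,\quad L=\ln(1/p),\quad M=kL,\quad\Lambda=\ln(1/\eta),\quad w=\eta^{1/100},\quad r=\lceil\Lambda^4\rceil.$$
We may assume $m\ln2\le M$. The notation $\tilde O$ hides fixed powers of $\Lambda$. Call a quantity *small* if it is $O(\eta M/\Lambda)$. In particular $\tilde O(w\eta M)$ is small, and so is $O_\eta(k)=o(M)$.

We bound the entropy left after the tests by revealing variables one at a time. The *cost* of a variable is its entropy given what is already known. Fresh independent randomness can be revealed for free.

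If $A\subseteq G$ are random sets with $\mathbb E|A|\le u\le v$ and $\mathbb E|G|\le v$, then subadditivity and concavity give
$$H(A\mid G)\le u\ln(ev/u).\tag{6}$$
We use four consequences.

- A set of patients of expected size at most $\xi k$ costs at most $\xi M+k$.
- A set of pools, or of pairs in $[m]\times[r]$, of expected size at most $\xi M$ costs $O(\Lambda\xi M)$, provided $\xi\ge\eta^2$.
- A subset of a known set of expected size $O(k)$ costs $O(k)$.
- If $S$ is partitioned into three random parts, their entropies sum to at most $H(S)+3k$. So the mutual information between two parts is $O(k)$, with or without conditioning on the third.

**Step 1: large pools and heavy patients.** Call a pool *large* if its load exceeds $10\Lambda$. The readings of all large pools cost at most $m\,h(\eta^{10})\le\eta^2M$. Let $N(A)$ be the set of non-large pools that meet $A$. Call $i$ *heavy* if $|N(i)|>L/w$.

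By (1), eventually $H(T)\ge(1-2\eta)M$. Therefore every random variable $Z$ satisfies
$$\sum_a\big(\ln2-H(T_a\mid Z)\big)\le2\eta M+H(Z).\tag{7}$$

Let a fraction $\phi$ of the patients be heavy, and let $Z$ be the set of infected heavy patients. Then $H(Z)\le2\phi M$. Since $1-e^{-y}\ge y/(1+y)$, we have $\mathbb E|N(Z)|=\Omega(\phi M/(w\Lambda))$. The pools in $N(Z)$ have no entropy given $Z$. Thus (7) gives $\phi=O(w\Lambda\eta)$.

Remove the heavy patients and the large pools, keeping the definitions of $N$, $k$ and $M$. From now on, $S$ is the remaining infected set and $T$ is the indicator vector of $N(S)$. We can still run the original decoder, by simulating the heavy patients and paying for the large pools. Let $F\subseteq S$ be the set that it misses. Admissibility and (6) give
$$\Pr[i\in F\mid i\in S]\le\eta,\qquad H(S\setminus F\mid N(S))\le2\eta^2M.\tag{8}$$
In particular $H(T)\ge(1-2\eta)M$, and (7) still holds. Since $H(S)\ge(1-\phi)M$, it suffices to prove
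$$H(S\mid N(S))=O(\eta M\ln\Lambda/\Lambda).\tag{9}$$

Let $f_i(S)$ be the probability that $i$ is missed when the infected set is $S\cup\{i\}$. Suppose that $S=S_0\cup X$ and $\tilde S=S_0\cup\tilde X$ are both Bernoulli$(p)$ sets, where $S_0$ is Bernoulli$(\delta p)$ and the three parts are independent Bernoulli sets. Corresponding coordinates of $S$ and $\tilde S$ have correlation between $0$ and $\delta$. Expanding $f_i$ in the orthonormal product basis gives
$$\mathbb E f_i(S)f_i(\tilde S)\le\eta^2+\delta\eta.\tag{10}$$

**Step 2: large overlaps are rare.** Say that $i$ and $j$ *clash* if $|N(i)\cap N(j)|\ge w^{20}L$. Call $i$ *clustered* if the patients clashing with it have load at least $\eta^2$. Suppose there are $\psi n$ clustered patients. We show that $\psi\le w$.

Sampling at rate $\eta^{-2}$ shows that there is a fixed set of $O_\eta(k)$ anchors such that at least half of the clustered patients clash with an anchor. Assign each such $i$ one clashing anchor $j(i)$. Let $Z$ record the number of infected patients assigned to each anchor. Then $H(Z)=O_\eta(k)$.

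Put $B_a=\{i:a\in N(j(i))\}$, $b_a=p|B_a|$ and $u_a=p|a\cap B_a|$. Then
$$\sum_a u_a\ge\psi w^{20}M/2,\qquad\sum_a b_a\le\psi M/w.$$
The count $|S\cap B_a|$ is a function of $Z$. Its variance is at most $b_a$, and its covariance with $T_a$ is $u_a\Pr[T_a=0]$. By Pinsker's inequality and Cauchy–Schwarz, the $a$-th term of (7) is at least $2\Pr[T_a=0]^2u_a^2/b_a$.

By (7), only $O(\eta M)$ pools have $\Pr[T_a=0]<1/4$. They contribute $O(\Lambda\eta M)$ to $\sum u_a$. The other pools satisfy $\sum u_a^2/b_a=O(\eta M)$. Cauchy–Schwarz now gives
$$\psi w^{20}=O\big(\Lambda\eta+\sqrt{\eta\psi/w}\big),$$
so $\psi\le w$.

Let $F_0$ consist of the members of $F$ that clash with another member of $S$. By (8), $\mathbb E|F_0|\le(w\eta+\eta^2)k$. Reveal $R=(S\setminus F)\cup F_0$, at small cost.

**Step 3: sparse and dense misses.** Put $v_j=\sum_{i\in F}|N(i)\cap N(j)|$. Each remaining pool has $\mathbb E|F\cap a|\le10\Lambda\eta$. A Chernoff bound gives $\mathbb E[|S\cap a|^2;\,|S\cap a|>100\Lambda]\le\eta$. Hence
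$$\mathbb E|N(F)|=O(\Lambda\eta M),\qquad\mathbb E\sum_{j\in S}v_j=O(\Lambda^2\eta M).\tag{11}$$
The *hot* set $\mathcal H=F\cup\{j\in S:v_j\ge w^4L\}$ therefore has expected size $\tilde O(w^{-4}\eta k)$.

Split the unknown set $F'=S\setminus R$ into
$$F_s=\{i\in F':|N(i)\cap N(\mathcal H\setminus\{i\})|<w^4L\},\qquad F_d=F'\setminus F_s.$$

**Step 4: separating the sparse misses.** Color the members of $S$ independently and uniformly with $r$ colors. Let $S_c$ be color class $c$, and put
$$G_c=F_s\cap S_c,\qquad A_c=N(G_c)\setminus N(R).$$
Each $A_c$ is a subset of the known set $V=N(S)\setminus N(R)$. We reveal all of them.

Order the pools, and define
$$\alpha_{ac}=\Pr[a\in A_c\mid R,A_c\cap[a-1]],\qquad E_c=\{a:\alpha_{ac}\ge w\}.$$
We reconstruct $A_c$ pool by pool, guessing $V\cap E_c$ and consulting two lists of corrections.

The first list contains the pairs $(a,c)$ with $a\in A_c\setminus E_c$. The chain rule gives
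$$\ln(1/w)\,\mathbb E|A_c\setminus E_c|\le H(A_c\mid R)\le H(G_c).$$
So this list has expected size $O(\eta M/\Lambda)$. It is a subset of $V\times[r]$. By (6) and (11), its cost is
$$O(\eta M\ln\Lambda/\Lambda).\tag{12}$$

The second list contains the pairs with $a\in(V\cap E_c)\setminus A_c$. Such a pool lies in $N(F'\setminus G_c)$. Define $\alpha'_{ac}$ like $\alpha_{ac}$, but conditioning also on $F'\setminus G_c$. Then
$$2\sum_a\mathbb E(\alpha_{ac}-\alpha'_{ac})^2\le I(G_c;F'\setminus G_c\mid R)=O(k).$$
Thus, in expectation, only $O_\eta(k)$ pools of $E_c$ have $\alpha'_{ac}<w/2$. The expected number of other entries of color $c$ is at most
$$(2/w)\,\mathbb E|A_c\cap N(F'\setminus G_c)|\le2w^3L\,\mathbb E|G_c|.$$
The second list therefore has small cost.

**Step 5: identifying the sparse misses.** We have $H(R\mid F_s)\ge H(S)-H(F_s)-H(F_d)$. So the expected divergence of $R$ given $F_s$ from the Bernoulli$(p)$ law is at most
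$$H(F_s)+H(F_d)-\mathbb E|F'|\ln\frac{1-p}p=O(\Lambda\eta k),$$
by (6). Apply Lemma 2 to $R$. Then thin the resulting set independently to a Bernoulli$(q)$ set $X$, where $(1-q)(1-p/r)=1-p$. The thinning deletes each point with probability at most $1/r$. The set $X$ is independent of each $G_c$, and it costs $O(k)$ once the fresh set of Lemma 2 is revealed.

Let $J=R\setminus X$. Reveal the pairs $(a,c)$ with $a\in N(G_c)\cap N(J)$. We bound their expected number in three parts.

- Hot members of $J$ contribute at most $w^4\eta M$, by the definition of $F_s$.
- Other points deleted by Lemma 2 contribute $\tilde O(w^2\eta M)$. Here we use the weights $v_j\mathbf 1_{j\notin\mathcal H}$ and (11).
- The thinning contributes $O(\Lambda^2\eta M/r)$, by (11).

The cost is small, and we now know every $N(G_c\cup X)$.

It remains to bound $H(G_c\mid N(G_c\cup X),X)$. This depends only on the law of the independent pair $(G_c,X)$. We may therefore compute it with $X$ independent of the entire original experiment. Conditioning also on $S_c\setminus G_c$ then lowers it by at most $I(G_c;S_c\setminus G_c)=O(k)$.

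With that conditioning we know $N(\tilde S)$, where $\tilde S=S_c\cup X$ has the law of $S$. Apply (8) to $\tilde S$ with fresh decoding randomness, and call the missed set $\tilde F$. The set $G_c\setminus\tilde F$ costs at most $2\eta^2M+O(k)$. By (10),
$$\mathbb E|G_c\cap\tilde F|\le(k/r)(\eta^2+\eta/r).$$
Summing over $c$ shows that $F_s$ is revealed at small further cost.

**Step 6: identifying the dense misses.** We locate $F_d$ from a small sample, as in the container method [12]. Write $S=S_0\cup X$ afresh, with independent Bernoulli parts and $S_0$ of density $w^{12}p$. Given $S$ and $F$, the set $S_0$ is an independent $w^{12}$-thinning of $S$. Put $Z=(S_0,\mathcal H\cap S_0)$ and
$$\mathcal C=\Big\{i:\sum_{j\in\mathcal H\cap S_0}|N(i)\cap N(j)|\ge w^{16}L/2\Big\}.$$

A patient in $F_d$ has total overlap at least $w^4L$ with the other hot patients, and each overlap is below $w^{20}L$. By Chebyshev's inequality,
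$$\mathbb E|F_d\setminus\mathcal C|\le4w^4\eta k.$$
Also $p\sum_i|N(i)\cap N(j)|\le10\Lambda L/w$ for every $j$. Hence $p\,\mathbb E|\mathcal C|=\tilde O(w^{-9}\eta k)$.

By (6), $I(X;Z)\le H(\mathcal H\cap S_0\mid S_0)=\tilde O(w^8\eta k)$. Apply Lemma 2 to obtain $\tilde X$ independent of $Z$. Put $J=X\setminus\tilde X$ and $\tilde S=S_0\cup\tilde X$. The weights $\mathbf 1_{j\in F}$ and $\min(v_j,L/w)$ give, respectively,
$$\mathbb E|F_d\cap J|=\tilde O(w^4\eta k),\qquad\mathbb E|N(F)\cap N(J)|=\tilde O(w^3\eta M).$$

Let $F^*=F_d\setminus J$, a subset of $\tilde S$. Reveal $F_d\cap J$ and $N(F^*)\cap N(J)$, at small cost. We now know $S\setminus F^*$. Given the fresh set of Lemma 2, the sets $J$ and $\tilde S\setminus F^*$ cost $O(k)$. These data determine $N(\tilde S)$, because
$$N(\tilde S)=\big(N(S)\setminus N(J)\big)\cup\big(N(F^*)\cap N(J)\big)\cup N(\tilde S\setminus F^*).$$

Apply (8) to $\tilde S$, with missed set $\tilde F$. At small cost this leaves only
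$$F^*\cap\tilde F\ \subseteq\ (F_d\setminus\mathcal C)\cup(F_d\cap S_0)\cup\big((\tilde F\cap\mathcal C)\setminus S_0\big).$$
The first two sets have expected size $O(w^4\eta k)$. For the third, put $\bar f_i=\mathbb E[f_i(\tilde S)\mid S_0]$. By (10), $\mathbb E\bar f_i^2\le2w^{12}\eta$. Since $\mathcal C$ is a function of $Z$, and $\tilde X$ is independent of $Z$, the third set has expected size at most
$$p\sum_i\mathbb E[\mathbf 1_{i\in\mathcal C}\bar f_i]\le\big(p\,\mathbb E|\mathcal C|\cdot2w^{12}\eta k\big)^{1/2}=\tilde O(w\eta k).$$

Thus the rest of $S$ has small cost. Every cost except (12) was small, which proves (9). ∎

### A.5 Theorem 3

Put $L=\ln(1/p)$, $K=\lceil\eta^{-6}\rceil$, $\sigma=\eta K/20$ and $q=K^A$, where $A$ is a large absolute integer. A *cell* has $\lfloor\eta/(2p)\rfloor$ patients, and a *block* has $\lfloor2(1-\eta^2)K/\eta\rfloor$ cells. We design one block and repeat it.

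Call the vector of infection counts in the cells *regular* if its sum is at most $K$ and at least $2\sigma$ of its entries are at least two. Given that a patient is infected, that patient is alone in their cell and the vector is regular with probability at least $1-\eta/2-O(\eta^2)$. This follows from Chebyshev's inequality.

**The design.** Give every patient an independent uniform word in $[q]^\ell$, where $\ell=\lceil(1+3/K)L/\ln q\rceil$. Each position has
$$m_0=\lceil K\log_2q-\sigma\rceil$$
pools of its own. A *symbol* is a pair consisting of a cell and a letter. Each symbol joins each of these pools independently with probability $1-2^{-1/K}$. Patients follow their symbols.

**Decoding one position.** Suppose the count vector is known and regular. Simulate infections with random letters in extra fictitious cells, one per cell, so that there are exactly $K$ infections. Their symbols are distinct except with probability $K^2/q$. Call the position *solved* if exactly one set of symbols matches both the counts and the readings.

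Consider competitors that retain a specified set of $e$ true symbols and replace the other $d=K-e\ge1$. There are at most $q^d2^{-(2\sigma-e)_+}$ of them, because the letters within a cell are unordered.

Put $\tau=d/K$ and $v=2^{-\tau}$. Given the pools of the true symbols, a competitor agrees with one reading with probability
$$Z=\begin{cases}1&\text{with probability }1-1/(2v),\\ v&\text{with probability }1/2,\\ 1-v&\text{with probability }(1-v)/(2v).\end{cases}$$
We have $\mathbb EZ=v$. The first and third values show that $\operatorname{Var}\sqrt Z\ge c\tau(1-\tau)$ for an absolute $c>0$. Hence
$$(\mathbb E\sqrt Z)^2\le2^{-\tau}\exp(-c\tau(1-\tau)).$$

Following Gallager [7], apply $\min(1,u)\le\sqrt u$ to the conditional union bound. The probability that one of these competitors survives is at most
$$\Big(2^{\sigma\tau-(2\sigma-e)_+}\,q^{-c'\min(d,e)}\Big)^{1/2}$$
for an absolute $c'>0$. The exponent of 2 inside the brackets is at most $\min(d,e-\sigma)$. There are at most $K^{\min(d,e)}$ choices of the retained set. So the position fails to be solved correctly with probability at most
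$$K^2/q+2^{-\sigma/2}+2\sum_{t\ge1}\big(\sqrt2\,Kq^{-c'/2}\big)^t\le1/K.$$

**Decoding patients.** Try all regular count vectors, of which there are $O_\eta(1)$. Report $i$ if, for some vector, the cell of $i$ has count one, at least $(1-2/K)\ell$ positions are solved, and the word of $i$ agrees with every solved position.

Given the infected set, the positions are independent. A patient who is the only infection in their cell is therefore reported with probability $1-o(1)$ when the counts are regular. A healthy patient's word is independent of the readings, so a false report has probability at most $O_\eta(q^{-(1-2/K)\ell})=o(p)$.

These estimates average over the design. By Markov's inequality, some fixed design gives $\mathrm{sens}_i\ge1-\eta$ and $\mathrm{fpr}_i=o(p)$ at all but an $o(1)$ fraction of its places. Fill only the good places with real patients, and simulate the rest.

A block then serves $(1-O(\eta^2))K/p$ patients with $\ell m_0$ tests. Since $np\to\infty$, the last incomplete block is negligible. Therefore
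$$\frac m{np\log_2(1/p)}\le(1+O(\eta^2))\Big(1-\frac{\eta}{20\log_2q}\Big)\le1-c_2\frac\eta{\ln(1/\eta)}.\qquad∎$$
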